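\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Short Regret Proof for Privacy-Preserving Learning Dynamics in General Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We revisit the locally private social learning algorithm of Tao, Chen, Li, Yu, Yu and Sheng, in which agents perturb their adoptions, spread them by random walks, and imitate what they receive. Its main guarantee is an average regret of at most $6\delta$, where $\delta$ is the log-odds of the adoption rule. The known proof uses ten lemmas, a coupling with an infinite population, and a division of time into epochs. We replace all of these by one second-moment estimate and one telescoping sum. The proof is self-contained and gives a stronger statement for the same algorithm: the regret is at most $4\delta$, the time horizon has no upper limit, and the required population loses a factor exponential in $1/\delta^2$.
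\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

A group that repeatedly chooses among options of unknown quality can do almost as well as the best option, even if no member remembers more than its last choice. Celis, Krafft and Vishnoi~\cite{CKV} showed this for a simple imitation rule: each agent samples an option according to its popularity, and is more likely to adopt it after a good reward signal.

On a general network the popularities are not directly visible, and the agents may not wish to reveal their choices. Tao et al.~\cite{Tao} meet both difficulties by randomizing the adoptions and sending them along random walks. Their main theorem says that the regret remains small when the network is large. Its proof controls each intermediate quantity with high probability. It then couples the popularities with an infinite-population process, whose regret bound is imported from~\cite{CKV}. The bound on the coupling error grows fivefold in every round, so the coupling has to be restarted in epochs. This raises a question: \textit{can the regret be read directly from the finite system, one round at a time?}

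We show that it can, in two steps.
\begin{itemize}
\item \textbf{Estimating}: An agent's estimate of the popularities is the normalization of a single sum with one independent term per agent. One second-moment bound for this sum covers the randomness of all four stages of the algorithm. No bound on the number of adopters or of received messages is needed.
\item \textbf{Telescoping}: We follow the logarithm of the average probability of sampling the best option. Exploration keeps this probability above a deterministic floor, so an error bound in expectation suffices. Each round's error is paid once and is never propagated.
\end{itemize}

Sec.~\ref{sec:rel} discusses earlier work. Sec.~\ref{sec:model} and Sec.~\ref{sec:alg} recall the model and the algorithm. The theorem and its proof are in Sec.~\ref{sec:analysis}, and Sec.~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

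\subsection{Social Learning}
The model, the algorithm and the $6\delta$ theorem considered here are due to Tao et al.~\cite{Tao}, who build on the coupling-and-epochs argument of~\cite{CKV}. Lazarsfeld and Alistarh~\cite{LA} later obtained regret bounds for related memoryless protocols on the complete graph, again using a coupling with a multiplicative weights process and epochs. Su, Zubeldia and Lynch~\cite{SZL} and Li et al.~\cite{Li} study other adoption rules, and ask whether all agents eventually hold the best option. We know of no earlier proof of the theorem of~\cite{Tao} that avoids the coupling.

Our telescoping step adapts a standard argument from online learning. Multiplicative weights with uniform exploration is the fixed-share algorithm of Herbster and Warmuth~\cite{HW}. Inequalities (\ref{eq:gain}) and (\ref{eq:loss}) below follow its analysis by Cesa-Bianchi et al.~\cite[Lemma~1 and Theorem~2]{CGLS}, with an error term added. Our contribution is to apply this argument to the agents' actual sampling probabilities, and to bound the error by a single estimate.

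\subsection{Privacy Preservation and Dissemination}
The perturbation in~\cite{Tao} is Warner's randomized response~\cite{Warner}, applied to each coordinate as in RAPPOR~\cite{EPK}. Its unbiased estimator is classical. Congestion of parallel random walks with first-in-first-out queues was analyzed by Becchetti et al.~\cite{BCNPS}. We use their idea of bounding a queue by the fluctuation of its arrivals in Sec.~\ref{ssec:comm}, which matters only if rounds have a fixed deadline.

\section{Models and Preliminaries}\label{sec:model}

Vectors in $\mathbb R^M$ are bold and their coordinates are plain. We write $\|\cdot\|$ for the $\ell_1$-norm, $\bx^+$ for the coordinatewise positive part of $\bx$, and $\one$ for the all-ones vector.

\subsection{System Model}
There are $N$ agents, placed at the vertices of a connected non-bipartite graph, and $M$ options. Time runs in synchronous rounds, which are divided into slots. In round $r$, option $j$ has a quality $\Phi^r_j\in\{0,1\}$ with mean $\eta_j$, where $\eta_1\ge\dots\ge\eta_M$. Qualities are independent across rounds. The agents' random coins are independent of each other and of the qualities.

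\subsection{Social Learning Dynamics}
The adoption vector $\bX^r_i$ is the $j$-th unit vector if agent $i$ adopts option $j$ in round $r$, and is zero if $i$ adopts nothing. The \emph{popularity} vector is
\[
\bQ^r=\sum\nolimits_i\bX^r_i\Big/\Big\|\sum\nolimits_i\bX^r_i\Big\|,
\]
with $\bQ^0=\one/M$. Performance over $R$ rounds is measured by
\[
\mathsf{Regret}_N(R)=\eta_1-\frac1R\sum_{r=1}^R\E\langle\bQ^{r-1},\bPhi^r\rangle .
\]

\subsection{Preliminaries}

\subsubsection{Metropolis-Hastings Random Walk}
Let $N_i$ be the degree of agent $i$. The walk moves from $k$ to a neighbor $i$ with probability $\Psi(k,i)=\min\{1/N_k,1/N_i\}$, and stays at $k$ with the remaining probability. The matrix $\Psi$ is symmetric, irreducible and aperiodic. As in~\cite{Tao}, the algorithm uses a walk length $L$ for which
\begin{equation}\label{eq:mix}
\left|\Psi^L(k,i)-1/N\right|\le N^{-3}\quad\text{for all }k,i.
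\end{equation}
By the spectral theorem, $L=\lceil 3\Gamma^{-1}\ln N\rceil$ suffices, where $\Gamma>0$ is the absolute spectral gap of $\Psi$.

\subsubsection{Basic Facts}
We use the inequalities $\ln z\le z-1$ for $z>0$ and $e^z\le1+z+z^2$ for $|z|\le1$, together with a familiar property of normalization.

\begin{definition}\label{def:norm}
A probability vector $\widehat\bx$ is a \emph{normalization} of $\bx\in\mathbb R^M$ if $\bx^+=\|\bx^+\|\,\widehat\bx$. When $\bx^+=\mathbf 0$, every probability vector qualifies.
\end{definition}

\begin{lemma}\label{le:norm}
Let $\widehat\bx,\widehat\by$ be normalizations of $\bx,\by$, where $\by$ is nonnegative and nonzero. Then $\|\widehat\bx-\widehat\by\|\le2\|\bx-\by\|/\|\by\|$.
\end{lemma}
\begin{proof}
We have
\[
\|\by\|(\widehat\bx-\widehat\by)=(\|\by\|-\|\bx^+\|)\,\widehat\bx+(\bx^+-\by).
\]
Each of the two terms on the right has norm at most $\|\bx^+-\by\|\le\|\bx-\by\|$.
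\end{proof}

\section{Algorithm}\label{sec:alg}

We recall round $r$ of the algorithm of~\cite{Tao}. Its parameters are a privacy budget $\varepsilon>0$, an exploration probability $\mu>0$, an adoption probability $\beta>1/2$, and a number $K$ of walks per agent. Tao et al.\ take $K=hg(N)$, which we round up to an integer, with $h$ and $g$ as in \textbf{Corollary}~\ref{cor:tao}. Put
\[
f=\frac1{e^{\varepsilon/2}+1},\qquad
\kappa=\frac1{1-2f}=\frac{e^{\varepsilon/2}+1}{e^{\varepsilon/2}-1}.
\]

\subsection{Stage 1: Perturbing}
Every agent $k$ with $\bX^{r-1}_k\ne\mathbf 0$ flips each bit of this vector independently with probability $f$. The result is $\widetilde\bX^r_k$.

\subsection{Stage 2: Disseminating}
Each such agent sends $K$ tokens carrying $\widetilde\bX^r_k$ along independent $L$-step walks. In every slot, each agent forwards up to $K$ tokens from a first-in-first-out queue. Queueing affects the timing of a token but not its path. A token is \emph{received} by the agent at which its walk ends. The stage either runs until all walks end, or is cut off at a deadline, when unfinished tokens are dropped. We treat both versions.

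\subsection{Stage 3: Sampling}
Agent $i$ averages the vectors on the tokens it received to get $\boldsymbol\Lambda^r_i$. It computes $\kappa(\boldsymbol\Lambda^r_i-f\one)^+$ and rescales this to a probability vector $\widehat\bQ^r_i$. It then draws one option from
\begin{equation}\label{eq:P}
\bP^r_i=(1-\mu)\widehat\bQ^r_i+\frac\mu M\one .
\end{equation}

\subsection{Stage 4: Adopting}
An agent that drew option $j$ adopts it with probability $\beta$ if $\Phi^r_j=1$, and with probability $1-\beta$ if $\Phi^r_j=0$. Otherwise it adopts nothing.

Whenever the definition of $\bQ^r$ or $\widehat\bQ^r_i$ calls for a division by zero, any fixed probability vector may be used instead. The analysis does not depend on this choice, nor on how the first round is initialized.

\section{Analysis}\label{sec:analysis}

Sec.~\ref{ssec:comm} shows that a deadline of $\mathcal O(L^2)$ slots is rarely missed. It can be skipped if Stage 2 runs to completion. Sec.~\ref{ssec:conv} contains the regret bound and its proof.

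\subsection{Communication Complexity}\label{ssec:comm}
Tao et al.\ regard $\Gamma$ as a constant and allow $\mathcal O(\log^2N)$ slots per round. We prove a bound of this order, so that nothing below rests on their analysis.

\begin{theorem}\label{thm:slots}
In each round, with probability at least $1-2Ne^{-K}$, all walks end within $T=25L^2$ slots.
\end{theorem}
\begin{proof}
Fix an agent $i$, and let $A_t$ count the tokens forwarded to it in slot $t$. Given the past, $A_t$ is a sum of independent indicators with mean $a_t\le K\sum_k\Psi(k,i)=K$. Hence, for $\theta=\pm1/(5L)$, the conditional mean of $e^{\theta(A_t-a_t)}$ is at most $e^{a_t(e^\theta-1-\theta)}\le e^{K\theta^2}$. The martingale $S_t=\sum_{s\le t}(A_s-a_s)$ therefore has $\E e^{\theta S_T}\le e^K$. Doob's maximal inequality for the submartingales $e^{\theta S_t}$ gives $\max_{t\le T}|S_t|\le10LK$, except with probability $2e^{-K}$.

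Let $B_t$ be the number of tokens beyond the first $K$ in the queue of $i$ after slot $t$. Then $B_0=0$ and
\[
B_t\le(B_{t-1}+A_t-K)^+\le(B_{t-1}+S_t-S_{t-1})^+ .
\]
By induction, $B_t\le S_t-\min_{0\le s\le t}S_s$. So, with probability at least $1-2Ne^{-K}$, no queue exceeds $21LK$ tokens up to slot $T$. Every step of every walk then takes at most $21L$ slots.
\end{proof}

\subsection{Convergence}\label{ssec:conv}

\subsubsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\frac12<\beta<\frac e{e+1}$, $\delta=\ln\frac\beta{1-\beta}$, $\varepsilon>0$, $0<6\mu\le\delta^2$ and
\[
c=\frac{4M(2M+1)}{\mu(1-\beta)}\,\kappa .
\]
Suppose that $\min\{N,K\}\ge c^2/\delta^4$, and that the deadline of Stage 2, if there is one, is missed with probability at most $1/N$ in each round. Then for every $R\ge1$,
\begin{equation}\label{eq:main}
\mathsf{Regret}_N(R)\le3\delta+\frac{\ln(eM/\mu)}{\delta R}.
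\end{equation}
\end{theorem}

The main theorem of~\cite{Tao} is the following special case, stated there with the bound $6\delta$.

\begin{corollary}\label{cor:tao}
Let $\beta,\delta,\varepsilon,\mu,c$ be as above, let $h=\frac{16\sigma}{1-\beta}$ with $\sigma\ge11$, and let $K=\lceil hg(N)\rceil$. Let Stage 2 run to completion, or for at least $25L^2$ slots. Suppose that
\begin{gather*}
\frac{c^2M^{2\ln5/\delta^2}}{\delta^2}\ln N<g(N)<N,\\
N>\max\left\{\frac{8h}{\sqrt5}+\sqrt2,\ \Big(\frac{(10M+3)\ln M}{\delta^3}\Big)^{1/10}\right\},\\
\frac1{\delta^2}\ln\frac{4M}{\mu(1-\beta)}\le R\le\frac{N^{10}\delta}{6M}.
\end{gather*}
Then $\mathsf{Regret}_N(R)\le4\delta$.
\end{corollary}
\begin{proof}
For $M=1$ the regret is zero. For $M\ge2$ we have $M^{2\ln5/\delta^2}\ge e^{1/\delta^2}\ge\delta^{-2}$, and also $\ln N\ge1$. Thus $\min\{N,K\}\ge g(N)\ge c^2/\delta^4$. Since $K\ge3\ln N$, \textbf{Theorem}~\ref{thm:slots} bounds the probability of a missed deadline by $1/N$. Finally, the lower bound on $R$ makes the last term of (\ref{eq:main}) at most $\delta$.
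\end{proof}

\begin{remark}
The upper bound on $R$ is not used. For $\mu=\delta^2/6$, \textbf{Theorem}~\ref{thm:main} asks only that $N$ and $K$ exceed a threshold of order $M^4\kappa^2\delta^{-8}$. The threshold in~\cite{Tao} contains the factor $M^{2\ln5/\delta^2}$.
\end{remark}

\subsubsection{Detailed Proof}

Note that $0<\delta<1$, and put $\rho=\mu\delta^2/M$. Let $\bP^r$ and $\widehat\bQ^r$ be the averages of $\bP^r_i$ and $\widehat\bQ^r_i$ over the $N$ agents, so that (\ref{eq:P}) also holds for the averages. Define the probability vector $\bU^r$ by
\[
U^r_j=\frac{P^r_j\,e^{\delta\Phi^r_j}}{\sum_{l}P^r_l\,e^{\delta\Phi^r_l}} .
\]
We first show that both the popularity and the agents' estimates of it are close to $\bU^r$.

\begin{lemma}\label{le:step}
For every round $r\ge1$ and every agent $i$,
\[
\E\|\widehat\bQ^{r+1}_i-\bU^r\|\le\rho
\quad\text{and}\quad
\E\|\bQ^r-\bU^r\|\le\rho .
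\]
\end{lemma}
\begin{proof}
Condition on $\bP^r_1,\dots,\bP^r_N$ and $\bPhi^r$. The vectors $\bX^r_k$ are then independent, with $\E X^r_{k,j}=(1-\beta)e^{\delta\Phi^r_j}P^r_{k,j}$. Hence $\by=\frac1N\sum_k\E\bX^r_k$ has normalization $\bU^r$, and $\|\by\|\ge1-\beta$.

Suppose first that all walks of round $r+1$ are allowed to finish. Put $\bZ_k=\kappa(\widetilde\bX^{r+1}_k-f\one)$ if agent $k$ adopts an option in round $r$, and $\bZ_k=\mathbf 0$ otherwise. A bit $b$ has mean $f+b/\kappa$ after perturbation, so
\begin{equation}\label{eq:Z}
\E\bZ_k=\E\bX^r_k,\qquad|Z_{k,j}|\le\kappa .
\end{equation}
Draw $K$ walks from every agent $k$, whether or not it uses them, and let $w_k$ be the fraction that end at $i$. Then $Kw_k$ is binomial with success probability $q=\Psi^L(k,i)\le2/N$, so $\E w_k^2\le q^2+q/K$. With $n=\min\{N,K\}$, (\ref{eq:mix}) gives
\begin{equation}\label{eq:w}
\left|\E w_k-\frac1N\right|\le\frac1{N^3},\qquad\E w_k^2\le\frac6{Nn}.
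\end{equation}
The $w_k$ and $\bZ_k$ are mutually independent. Consider
\[
\bx=\sum_{k=1}^Nw_k\bZ_k .
\]
If $i$ receives $V>0$ tokens, then $\bx=\frac VK\kappa(\boldsymbol\Lambda^{r+1}_i-f\one)$. If it receives none, then $\bx=\mathbf 0$. In both cases $\widehat\bQ^{r+1}_i$ is a normalization of $\bx$.

By (\ref{eq:Z}) and (\ref{eq:w}), we have $|\E x_j-y_j|\le N^{-2}$ and $\operatorname{Var}x_j\le\kappa^2\sum_k\E w_k^2\le6\kappa^2/n$. Therefore
\[
\E|x_j-y_j|\le\sqrt{6\kappa^2/n+N^{-4}}\le3\kappa/\sqrt n .
\]
Since $\sqrt n\ge c/\delta^2\ge\frac{8M\kappa}{(1-\beta)\rho}$, \textbf{Lemma}~\ref{le:norm} yields
\[
\E\|\widehat\bQ^{r+1}_i-\bU^r\|\le\frac{6M\kappa}{(1-\beta)\sqrt n}\le\frac34\rho .
\]
The same calculation bounds $\E\|\bQ^r-\bU^r\|$. Indeed, the choice $w_k=1/N$, $\bZ_k=\bX^r_k$ also satisfies (\ref{eq:Z}) and (\ref{eq:w}), and makes $\bQ^r$ a normalization of $\bx$.

Now remove the conditioning. A deadline in round $r+1$ changes $\widehat\bQ^{r+1}_i$ with probability at most $1/N$, and by at most $2$ in norm. This adds at most $2/N\le2/\sqrt n\le\rho/4$.
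\end{proof}

It remains to compare the regret of a round with the increase of $\ln P^r_1$. By (\ref{eq:P}), this quantity always lies in $[\ln(\mu/M),0]$.

\begin{proof}[Proof of \textbf{Theorem}~\ref{thm:main}]
Fix $r\ge2$. The qualities are $0$ or $1$, and $e^\delta-1\le\delta+\delta^2$, so
\begin{align}
\ln\frac{U^r_1}{P^r_1}
&=\delta\Phi^r_1-\ln\big(1+(e^\delta-1)\langle\bP^r,\bPhi^r\rangle\big)\nonumber\\
&\ge\delta\big(\Phi^r_1-\langle\bP^r,\bPhi^r\rangle\big)-\delta^2 .\label{eq:gain}
\end{align}
By (\ref{eq:P}), $P^{r+1}_1$ is at least $(1-\mu)\widehat Q^{r+1}_1$ and at least $\mu/M$. Using $\ln z\le z-1$, we get
\begin{align*}
\ln\frac{U^r_1}{P^{r+1}_1}
&\le\frac{|U^r_1-\widehat Q^{r+1}_1|+\mu\widehat Q^{r+1}_1}{P^{r+1}_1}\\
&\le\frac M\mu\|\bU^r-\widehat\bQ^{r+1}\|+\frac\mu{1-\mu}.
\end{align*}
By the triangle inequality, the first bound of \textbf{Lemma}~\ref{le:step} also holds for the average $\widehat\bQ^{r+1}$. Hence
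\begin{equation}\label{eq:loss}
\E\ln\frac{U^r_1}{P^{r+1}_1}\le\delta^2+2\mu\le\frac43\delta^2 .
\end{equation}
The lemma for round $r-1$ gives $\E\|\widehat\bQ^r-\bQ^{r-1}\|\le2\rho$. Together with (\ref{eq:P}), this shows
\begin{equation}\label{eq:reward}
\E\langle\bP^r-\bQ^{r-1},\bPhi^r\rangle\le\mu+2\rho\le3\mu\le\frac\delta2 .
\end{equation}
Combining (\ref{eq:gain}), (\ref{eq:loss}) and (\ref{eq:reward}), and using $1+\frac43+\frac12<3$,
\[
\eta_1-\E\langle\bQ^{r-1},\bPhi^r\rangle\le\frac1\delta\,\E\ln\frac{P^{r+1}_1}{P^r_1}+3\delta .
\]
Sum over $r=2,\dots,R$. The logarithms telescope to at most $\ln(M/\mu)$. The first round has regret at most $1\le1/\delta$. Dividing by $R$ gives (\ref{eq:main}).
\end{proof}

\begin{remark}
The non-private dynamics of~\cite{CKV} is the case in which every agent uses $\widehat\bQ^{r+1}_i=\bQ^r$. Only the second bound of \textbf{Lemma}~\ref{le:step} is then needed. So (\ref{eq:main}) holds for that dynamics whenever $N\ge c^2/\delta^4$, with $\kappa=1$.
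\end{remark}

\subsection{Privacy Preservation}
The algorithm is unchanged, so it keeps the per-round privacy guarantee of~\cite{Tao}. Two unit vectors differ in at most two bits. The probabilities that they produce any given perturbed vector thus differ by a factor of at most $((1-f)/f)^2=e^\varepsilon$.

\section{Conclusion and Future Work}\label{sec:con}

The regret theorem of Tao et al.\ follows from a second-moment bound for one round and the usual logarithmic potential. This route also lowers the constant, removes the limit on the horizon, and needs a population only polynomial in $M$, $\kappa$, $1/\mu$ and $1/\delta$.

We have not optimized this polynomial. It would be interesting to find the smallest population and number of walks that give regret $\mathcal O(\delta)$, and to learn how far the mixing requirement (\ref{eq:mix}) can be relaxed.

\end{document}
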